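# Probably Approximately Correct Constrained Learning with a Single Model and Shared Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned models must increasingly meet specifications on fairness, robustness, and safety, which are usually enforced by solving a sequence of unconstrained problems in the dual domain. When the parametrization approximates a convex hypothesis class to within $\nu$, the best known bound on the constraint violation of Lagrangian minimizers is of order $\sqrt\nu$. We show that this order cannot be improved for those minimizers, and we give a learner that overcomes it. The learner solves only unconstrained empirical risk minimization (ERM) problems, handles average and pointwise constraints, and returns a single parametrized model. For convex $M$-Lipschitz losses, its suboptimality and constraint violation are at most $2M\nu+\epsilon$, without strong convexity, constraint qualifications, or bounds on dual variables. Any black-box learner that improves the factor 2 needs exponentially many ERM calls. With $m$ average constraints and dimension $d$, the coefficient of $\epsilon^{-2}$ in the total sample size drops from order $md$ to $d\log m+m\log(m/\delta)$. The same argument proves the sample complexity conjectured by Awasthi, Haghtalab, and Zhao for multi-distribution learning.

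## 1 Introduction

A deployed predictor is rarely judged by accuracy alone. It may have to perform well on each of many subpopulations, withstand several kinds of perturbation, and keep certain losses small on almost every input. These requirements are constraints, each with its own data distribution. Since the available training methods are unconstrained, it is natural to ask how well constrained learning can be reduced to ordinary empirical risk minimization (ERM).

Chamon and Ribeiro [1] formalized this question as probably approximately correct constrained (PACC) learning. They consider convex $M$-Lipschitz losses and a parametrized class that approximates a convex class to within $\nu$. Their main theorem asserts that the empirical dual problem gives an approximately feasible model with approximation error

$$\epsilon_0=(1+\|\mu\|_1+\|\lambda\|_{L_1})M\nu, \tag{1}$$

where $(\mu,\lambda)$ are multipliers of a tightened problem. It uses order $d/\epsilon^2$ samples from every distribution. Two difficulties remain. First, an accurate dual *value* does not make a Lagrangian minimizer feasible, and the assertion can fail for every such minimizer (Proposition 1). Second, each new requirement costs as much data as the whole unconstrained problem.

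We address both difficulties with a two-stage learner. The first stage runs dual ascent with each multiplier capped according to the data collected for its constraint. It collects more data only for constraints that are persistently violated, and it produces a mixture of models. The second stage turns the losses of this mixture into per-sample budgets and fits one model to them.

This learner has error $2M\nu+\epsilon$ and a total sample size whose leading term is nearly additive in $d$ and $m$ (Theorem 1). With tightened constraints, it attains (1) up to a factor 2 using a single model, and without that factor using an average of models (Corollary 1). We then prove that the factor 2 is unavoidable for efficient black-box reductions (Theorem 2).

## 2 Related work

Feasibility guarantees for dual methods in non-convex learning have mostly been obtained for randomized predictors [2, 7, 8]. The closest result for a single model is due to Elenter, Chamon, and Ribeiro [3]. For the population problem with average constraints, they bound the violation of optimal Lagrangian minimizers by $O(\sqrt{m\nu})$. They assume strong convexity, smoothness, and linearly independent constraint gradients, and their constant depends on the multipliers and on condition numbers. Our bound is linear in $\nu$, needs none of these conditions, and holds for finite samples.

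More recent work takes other routes. Boero, Hounie, and Ribeiro [4] use augmented Lagrangians under second-order conditions. Boero et al. [5] study pointwise constraints, with rates that depend on the sup norm of the multiplier. For the dual rule, they show that a near-PACC minimizer exists up to a complementary slackness error. They also require a lower bound on the objective, which neither [1] nor this paper does. Rahimi, Pougkakiotis, and Kalogerias [6] treat non-convex losses over kernel spaces, with distribution-dependent sample sizes and a problem-dependent feasibility residual.

Sharing samples across $k$ distributions is the subject of multi-distribution learning [10]. Awasthi, Haghtalab, and Zhao [11, Problem 1] conjectured that $O(\epsilon^{-2}(d\log k+k\log(k/\delta)))$ samples suffice. Zhang et al. [12] obtained $(d+k)/\epsilon^2$ up to polylogarithmic factors, and Peng [13] obtained it up to a further factor $(k/\epsilon)^{o(1)}$. Corollary 2 gives the conjectured bound itself.

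Several of our ingredients are borrowed. Building mixtures by no-regret dynamics and sparsifying them follows [7, 8]. Reusing samples in proportion to weights, with uniform convergence over the weights, comes from [12]. Capped weights appear in [5, 11], and doubling the weights of violated constraints appears in [14, 15, 16]. Fitting one model to an ensemble is model compression [9]. The new steps in the upper bound are the rule for raising the caps, its analysis, and the use of loss budgets to retain all constraints at once.

## 3 Constrained Learning

Let $\mathfrak D_0,\dots,\mathfrak D_{m+q}$ be unknown distributions of pairs $z=(x,y)$. Predictors take values in a convex subset $\mathcal V$ of a finite-dimensional normed space. The losses $\ell_i:\mathcal V\times\mathcal Y\to[0,1]$ are normalized to the unit interval. Write $\ell_i(\phi,z)=\ell_i(\phi(x),y)$ and $R_i(\phi)=\mathbb E_{\mathfrak D_i}\ell_i(\phi,z)$. For a class $\mathcal F$ and levels $c\in\mathbb R^{m+q}$, define

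$$
\begin{aligned}
P_{\mathcal F}(c)=\inf_{\phi\in\mathcal F}\quad&R_0(\phi)\\
\text{subject to}\quad&R_i(\phi)\le c_i,&&i=1,\dots,m,\\
&\ell_j(\phi,z)\le c_j\quad\mathfrak D_j\text{-a.e.},&&j=m+1,\dots,m+q,
\end{aligned}\tag{P-CSL}
$$

with value $+\infty$ if the problem is infeasible. The target is $P^\star=P_{\mathcal H}(c)$ for a hypothesis class $\mathcal H$, while training takes place in a parametrized class $\mathcal P$.

A *mixture* $Q$ is a finitely supported distribution on $\mathcal P$. Its losses and risks are the $Q$-averages of those of its atoms. We set $\bar m=m+2$, add scalars to vectors coordinatewise, and make the usual measurability assumptions.

**Assumption 1.** Each $\ell_i(\cdot,y)$ is convex and $M$-Lipschitz.

**Assumption 2.** The class $\mathcal H$ is convex and contains $\mathcal P$. For every $\phi\in\mathcal H$, some $f\in\mathcal P$ has $\sup_x\|f(x)-\phi(x)\|\le\nu$.

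**Assumption 3.** The class $\{(i,z)\mapsto\ell_i(f,z):f\in\mathcal P\}$ has pseudo-dimension at most $d$, where $d\ge1$.

Assumptions 1 and 2 are taken from [1], without strong convexity. Approximating each feasible $\phi$ by an element of $\mathcal P$ shows that

$$P_{\mathcal P}(c+M\nu)\le P_{\mathcal H}(c)+M\nu\quad\text{for all }c. \tag{2}$$

For scalar predictors under Assumption 1, one may take $d=10d'$ whatever the number of constraints, where $d'\ge1$ bounds the pseudo-dimension of $\mathcal P$. Indeed, sublevel sets of the losses are intervals. By Sauer's lemma, shattering $n\ge d'$ points therefore requires $2^n\le(en/d')^{2d'}$, which fails at $n=10d'$.

## 4 Near-PACC Learning in the Dual Domain

We use the notion of solution from [1].

**Definition 1 (Near-PACC solution).** A learned predictor $\hat f$ is *near-PACC with approximation error $\epsilon_0$* if, with probability at least $1-\delta$,

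$$R_0(\hat f)\le P^\star+\epsilon_0+\epsilon,\qquad R_i(\hat f)\le c_i+\epsilon,\qquad \Pr_{\mathfrak D_j}[\ell_j(\hat f,z)>c_j]\le\epsilon$$

for all $1\le i\le m<j\le m+q$. The learner is *proper* if $\hat f\in\mathcal P$.

No choice of multipliers guarantees such a solution with $\epsilon_0=O(\nu)$.

**Proposition 1.** *For each $\nu\in(0,1/100)$, there is a strictly feasible instance satisfying Assumptions 1–3, with $M=m=1$, $q=0$, smooth losses, and strongly convex $\ell_0$, in which the following holds. For every sample and every $\mu\ge0$, each minimizer $f\in\mathcal P$ of the empirical Lagrangian satisfies*

$$\max\{R_0(f)-P^\star,\ R_1(f)-c_1\}\ge\sqrt\nu/4.$$

*In this instance, (1) equals $(2+4\nu)\nu<\sqrt\nu/4$.*

*Proof.* See Appendix A. ∎

The order $\sqrt\nu$ in [3] is therefore sharp. Moreover, Theorem 2 of [1] does not hold as a statement about the returned model: its feasibility argument presupposes a saddle point, and this instance has none. The example does not contradict the bound in [1] on the dual value.

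## 5 A Proper Near-PACC Learning Algorithm

Our learner accesses $\mathcal P$ only through unconstrained ERM.

**Assumption 4.** Given a finite sum $\Psi(f)=\sum_l\psi_l(f(x_l))$, an oracle returns $f\in\mathcal P$ with $\Psi(f)\le\inf_{\mathcal P}\Psi+\rho$.

In our calls, up to additive constants, each $\psi_l$ is a nonnegative multiple of a loss or of a hinged loss $(\ell_i(\cdot,y)-\beta)_+$. The hinges are the only addition to the oracle of [1]. By Proposition 1, some addition is needed if the learner is to return one of the oracle's answers.

### 5.1 Capped Dual Ascent and Loss Budgets

The inputs are levels $b\in\mathbb R^{m+q}$, the bounds $d$ and $M\nu$, parameters $\epsilon,\delta\in(0,1)$, and a tolerance $\tau\in(0,\epsilon]$. Levels above 1 are vacuous and are replaced by 1. Set $\alpha=\epsilon/22$, $\Lambda=\lceil\log_2\bar m\rceil$, and

$$T=\Big\lceil\frac\Lambda\alpha\Big\rceil,\qquad K=\Big\lceil\frac{16\log\bar m}{\alpha^2}\Big\rceil,\qquad n=\Big\lceil\frac1\alpha\Big(1+\frac{\log(4\bar m/\delta)}\Lambda\Big)\Big\rceil.$$

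For a sufficiently large absolute constant $C$, let $N$ be the least multiple of $2^\Lambda$ above $C\alpha^{-2}(d+\bar m+\log(1/\delta))$, and let

$$\bar N=\Big\lceil C\,\frac{d+\log(\bar m/\delta)}{\alpha^2}\Big\rceil,\qquad N'=\Big\lceil C\,\frac{d\log(1/\alpha)+\log((\bar m+q)/\delta)}\alpha\Big\rceil.$$

Each index $i=0,\dots,m$ has a stream of training samples from $\mathfrak D_i$ and a *cap* $w_i\in\{2^{-\Lambda},\dots,\frac12,1\}$. Let $\hat R_i^w$ be the empirical risk on the first $\min\{Nw_i,\bar N\}$ samples of that stream. Samples are drawn only when needed. The objective is treated as one more constraint, with an adjustable level $b_0$. Define

$$\hat L(f,u)=\sum_{i=0}^m u_i\big(\hat R_i^w(f)-b_i\big),\qquad U(w)=\Big\{u:0\le u_i\le w_i,\ \sum_{i=0}^m u_i\le1\Big\}.$$

Let $\mathrm{Ent}(u)$ be the entropy of the probability vector $(u_0,\dots,u_m,1-\sum_iu_i)$. For each $j>m$, draw a set $S_j$ of $N'$ samples from $\mathfrak D_j$, and put

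$$\Pi(f)=\frac4\tau\sum_{j>m}\sum_{z\in S_j}\big(\ell_j(f,z)-b_j\big)_+.$$

**Algorithm 1 (Proper near-PACC learner).**

1. Set $b_0=0$ and $w_0=1$. For $1\le i\le m$, set $w_i=2^{-\Lambda}$ and $A_i=0$.
2. For $t=1,\dots,T$:
   - **(a)** For $s=1,\dots,K$, let $u^s$ maximize $\frac\alpha8\sum_{s'<s}\hat L(f_{s'},u)+\mathrm{Ent}(u)$ over $U(w)$, and let $f_s$ be the oracle's answer for $\hat L(\cdot,u^s)+\Pi$. Let $Q$ be uniform on $f_1,\dots,f_K$.
   - **(b)** If $\max_{u\in U(w)}\hat L(Q,u)>4\alpha$, add $\alpha$ to $b_0$ and return to (a). Otherwise set $Q_t=Q$.
   - **(c)** For each $i$ with $w_i<1$, let $\tilde R_{i,t}$ be the mean of $\ell_i(Q_t,z)$ over $n$ fresh samples from $\mathfrak D_i$. Add $\tilde R_{i,t}-b_i-7\alpha$ to $A_i$. If now $A_i\ge1$, double $w_i$ and reset $A_i=0$.
3. Set $\bar Q=\frac1T\sum_tQ_t$.
4. For $0\le i\le m$, draw a fresh set $S_i$ of $N'$ samples from $\mathfrak D_i$ and set $\beta_i(z)=\ell_i(\bar Q,z)+M\nu$. For $j>m$, set $\beta_j(z)=b_j+M\nu+\tau/2$. Return the oracle's answer $\hat f$ for
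$$\frac2\tau\sum_{i=0}^{m+q}\sum_{z\in S_i}\big(\ell_i(f,z)-\beta_i(z)\big)_+.$$

The algorithm aborts, returning its last oracle answer, as soon as $b_0>2$ or $\sum_{i\ge1}w_i>10\Lambda$.

### 5.2 Generalization Guarantees

We can now state our main result.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $\rho\le\epsilon/22$, and $P_{\mathcal P}(b)<\infty$. With probability at least $1-\delta$, the output $\hat f\in\mathcal P$ of Algorithm 1 satisfies*

$$
\begin{aligned}
R_0(\hat f)&\le P_{\mathcal P}(b)+M\nu+\epsilon,\\
R_i(\hat f)&\le b_i+M\nu+\epsilon,&&1\le i\le m,\\
\Pr_{\mathfrak D_j}\big[\ell_j(\hat f,z)>b_j+M\nu+\tau\big]&\le\epsilon,&&j>m.
\end{aligned}\tag{3}
$$

*The algorithm makes $O(\epsilon^{-3}\log^2\bar m)$ oracle calls. The total number of samples, over all distributions, is*

$$O\left(\frac{d\log\bar m+\bar m\log(\bar m/\delta)}{\epsilon^2}+(\bar m+q)\,\frac{d\log(2/\epsilon)+\log((\bar m+q)/\delta)}{\epsilon}\right). \tag{4}$$

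*No distribution is sampled more than $O(\epsilon^{-2}(d+\log((\bar m+q)/\delta)))$ times, and each pointwise constraint uses only $N'$ samples.*

*Proof.* See Appendix B. ∎

By the last statement, the learner can also run on datasets fixed in advance, as in [1]. When samples are drawn on demand, the leading term of (4) replaces the total $(m+q+1)d/\epsilon^2$ of that setting. The tolerance $\tau$ affects neither the sample size nor the number of calls, so it can be taken arbitrarily small.

To compare with (1), call $(\mu,\lambda)\ge0$ *multipliers at level $c'$* if $P_{\mathcal H}(c')$ is finite and equals

$$\inf_{\phi\in\mathcal H}\Big\{R_0(\phi)+\sum_{i=1}^m\mu_i(R_i(\phi)-c_i')+\sum_{j>m}\mathbb E_{\mathfrak D_j}\big[\lambda_j(z)(\ell_j(\phi,z)-c_j')\big]\Big\}.$$

Write $\|\lambda\|_{L_1}=\sum_j\mathbb E_{\mathfrak D_j}\lambda_j$.

**Corollary 1.** *Let Assumptions 1–4 hold with $\rho\le\epsilon/22$.*

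*(a) Suppose only that $P^\star<\infty$, and take $b=c+M\nu$. With probability at least $1-\delta$, for all $1\le i\le m<j$,*

$$R_0(\hat f)\le P^\star+2M\nu+\epsilon,\quad R_i(\hat f)\le c_i+2M\nu+\epsilon,\quad\Pr_{\mathfrak D_j}[\ell_j(\hat f,z)>c_j+2M\nu+\tau]\le\epsilon.$$

*(b) Take $b=c-M\nu-\tau$. If $P_{\mathcal P}(b)<\infty$, then $\hat f$ meets the feasibility conditions of Definition 1. If $(\mu,\lambda)$ are multipliers at level $c-\kappa$, where $\kappa=2M\nu+\tau$, then $\hat f$ is near-PACC with*

$$\epsilon_0=(1+\|\mu\|_1+\|\lambda\|_{L_1})\,\kappa.$$

*(c) If the output may lie anywhere in $\mathcal H$, step 4 can be replaced by a weighted average of at most $\bar m$ models. Then (b) holds with $b=c-\tau$ and $\kappa=M\nu+\tau$, provided that $N'$ is computed with $\alpha/\bar m$ in place of $\alpha$.*

*Proof.* See Appendix C. ∎

**Remark 1.** The setting of [3] has $q=0$, one common distribution, and approximation in $L_2$. With $q=0$ and a common distribution, approximation in mean, $\mathbb E\|f(x)-\phi(x)\|\le\nu$, is enough for (3), (4), and Corollary 1. Only step 4 changes (Appendix C).

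Steps 1–3 use no convexity, which gives the following consequence.

**Corollary 2.** *Consider $k\ge2$ distributions, the zero-one loss, and a binary class $\mathcal P$ of VC dimension $d$. There is a learner that accesses $\mathcal P$ through $O(\epsilon^{-3}\log^2k)$ weighted ERM calls, draws*

$$O\big(\epsilon^{-2}(d\log k+k\log(k/\delta))\big)$$

*samples, and returns a mixture $\bar Q$ such that $\max_iR_i(\bar Q)\le\inf_{f\in\mathcal P}\max_iR_i(f)+\epsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix C. ∎

For comparison, the known lower bound for this problem is $\Omega(\epsilon^{-2}(d+k\log(\min\{d,k\}/\delta)))$ [10, 11].

### 5.3 The Factor Two Is Optimal

By (2), the class $\mathcal P$ contains models whose error is essentially $M\nu$. Finding one by unconstrained ERM can take exponentially many calls, even when the distributions are known.

**Theorem 2.** *Let $0<\eta<1/4$ and $0<\nu\le\eta^3/200$, and let $p\ge10/\nu$ be even. There are $\Gamma=\lfloor\exp(\eta^4p/2^{15})\rfloor$ pairs $(\mathcal H_r,\mathcal P_r)$, with common losses and distributions, that satisfy Assumptions 1–4 with $m=1$, $q=0$, $d=2p$, and $\rho=0$, and have the following property.*

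*Let $r$ be uniformly random. Consider a randomized learner that knows everything except $r$ and makes at most $V$ oracle calls with arbitrary continuous $\psi_l$. For each goal below, there is a level $c_1$ at which the learner returns an $f\in\mathcal P_r$ achieving that goal with probability at most $(V+1)\lceil64/\eta^2\rceil/\Gamma$:*

*(a) $\max\{R_0(f)-P^\star,\ R_1(f)-c_1\}<(2-\eta)M\nu$;*

*(b) $R_1(f)<c_1+\eta M\nu$ and $R_0(f)<P^\star+(2-\frac32\eta)(1+\mu)M\nu$.*

*Here $\mu=1$ is the multiplier at every level in $[c_1-3M\nu,c_1]$.*

*Proof.* See Appendix D. ∎

Thus, improving the constant in Corollary 1(a) or 1(b) requires $e^{\Omega(d)}$ calls. This remains true under the strong convexity and strict feasibility assumptions of [1] (Appendix D). No efficient proper black-box learner can therefore attain (1) itself.

## 6 Conclusion

We showed that unconstrained ERM suffices to learn a single model under average and pointwise constraints, with error linear in the approximation radius. The constant in this error is optimal among black-box learners making subexponentially many calls. Tying multipliers to sample sizes also lets the constraints share the leading statistical cost. We have not determined whether the factor $\log\bar m$ multiplying $d$, or the second term of (4), is necessary. As in earlier reductions, the guarantees are conditional on the accuracy of the ERM oracle.

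## A Proof of Proposition 1

Let the data space be a single point, so that empirical and statistical risks coincide. Identify predictors with points $(s,t)$ of $\mathcal H=\mathcal V=[-1,1]\times[0,1]$, with the Euclidean norm. Set

$$\ell_0=\frac{(s-1)^2+2t+t^2}8,\quad\ell_1=\frac{1+s}4,\quad c_1=\frac14,\quad\mathcal P=\{(s,t)\in\mathcal H:|s|\ge\sqrt\nu\text{ or }t\ge\nu\}.$$

Both losses are $[0,1]$-valued and 1-Lipschitz. Raising $t$ by at most $\nu$ moves any point into $\mathcal P$. The point $(-1,0)\in\mathcal P$ is strictly feasible at level $c_1-\nu$, and $P^\star=1/8$. At level $c_1-\nu$, the optimum is $(-4\nu,0)$ with multiplier $1+4\nu$. This gives the stated value of (1).

Let $L=\ell_0+\mu(\ell_1-c_1)$, and take $(s,t)\in\mathcal P$ with $|s|<\sqrt\nu$. Then $t\ge\nu$. Writing $s$ as a convex combination of $\pm\sqrt\nu$ gives

$$\min_\pm L(\pm\sqrt\nu,0)\le L(s,0)+\frac{\nu-s^2}8<L(s,0)+\frac\nu4\le L(s,t).$$

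Hence every minimizer has $|s|\ge\sqrt\nu$. If $s\ge\sqrt\nu$, then $\ell_1\ge c_1+\sqrt\nu/4$. If $s\le-\sqrt\nu$, then $\ell_0\ge(1+\sqrt\nu)^2/8\ge P^\star+\sqrt\nu/4$. ∎

## B Proof of Theorem 1

We first show that the mixture $\bar Q$ is nearly optimal and nearly feasible (Proposition 2). We then bound the cost of replacing it by one model (Proposition 3). Besides elementary concentration inequalities, we use three standard facts.

- **(F1)** For a $[0,1]$-valued class of pseudo-dimension at most $d$, any points $z_1,\dots,z_l$, and independent random signs $\sigma_a$, one has $\mathbb E\sup_g|\sum_a\sigma_ag(z_a)|\le C_0\sqrt{dl}$ with $C_0$ absolute. This is Dudley's entropy bound for VC-subgraph classes [17, Secs. 2.2 and 2.6].
- **(F2)** Follow-the-regularized-leader on a convex set, with $G$-Lipschitz convex losses and a $\sigma$-strongly convex regularizer of range at most $D$, has regret at most $D+KG^2/\sigma$ over $K$ rounds [18, Thm. 2.11].
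- **(F3)** For a family of sets of VC dimension at most $d$, a sample of size $C_1\alpha^{-1}(d\log(2/\alpha)+\log(2/\delta'))$ meets every member of measure greater than $\alpha$, with probability at least $1-\delta'$. Here $C_1$ is absolute [19].

### B.1 The estimation gap

A risk with a small cap may be estimated poorly. The Lagrangian is nevertheless accurate for all multipliers that respect the caps.

**Lemma 1.** *With probability at least $1-\delta/4$, for all cap vectors $w$, all $u\in U(w)$, and all mixtures $Q$,*

$$\Big|\sum_{i=0}^mu_i\big(\hat R_i^w(Q)-R_i(Q)\big)\Big|\le2\alpha.$$

*Proof.* Regard the streams $(z_{i,l})_{l\ge1}$ as drawn in advance. For $v\in\{0,\pm2^{-\Lambda},\dots,\pm\frac12,\pm1\}^{m+1}$, write $|v|=\sum_i|v_i|$ and

$$Y_v=\sup_{f\in\mathcal P}\frac1N\sum_i\operatorname{sign}(v_i)\sum_{l\le N|v_i|}\big(\ell_i(f,z_{i,l})-R_i(f)\big).$$

The sum has $N|v|$ independent centered terms. Symmetrization, which does not require identical distributions, and (F1) give

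$$\mathbb EY_v\le2C_0\sqrt{d|v|/N}\le\alpha\sqrt{|v|}\le\alpha(1+|v|)/2.$$

Changing one sample changes $Y_v$ by at most $1/N$. For $v\ne0$, McDiarmid's inequality therefore yields

$$\Pr[Y_v>\alpha(1+|v|)]\le\exp\Big(-\frac{N\alpha^2(1+|v|)^2}{2|v|}\Big)\le e^{-N\alpha^2(1+|v|)/2}.$$

Since $N\alpha^2\ge2^{\Lambda+1}$, the sum of these probabilities over $v$ is at most

$$e^{-N\alpha^2/2}\Big(1+2\sum_{a\ge0}e^{-2^a}\Big)^{m+1}\le3^{m+1}e^{-N\alpha^2/2}\le\delta/8.$$

By the same tools, with probability at least $1-\delta/8$, the mean over the first $\bar N$ samples of each stream is within $\alpha$ of $R_i$, uniformly on $\mathcal P$.

Assume that both good events hold. Fix $w$ and $f$, and put $\Delta_i=\hat R_i^w(f)-R_i(f)$. Let $v_i=w_i\operatorname{sign}\Delta_i$ if $|\Delta_i|>\alpha$, and $v_i=0$ otherwise. Indices with $v_i\ne0$ have $Nw_i<\bar N$, so

$$\sum_iw_i(|\Delta_i|-\alpha)_+\le Y_v-\alpha|v|\le\alpha.$$

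For $u\in U(w)$, it follows that $\sum_iu_i|\Delta_i|\le\alpha\sum_iu_i+\sum_iw_i(|\Delta_i|-\alpha)_+\le2\alpha$. Averaging over $f\sim Q$ completes the proof. ∎

**Proposition 2.** *Suppose that Assumptions 3 and 4 hold, $\rho\le\alpha$, and $P_{\mathcal P}(b)<\infty$. With probability at least $1-3\delta/4$, the algorithm does not abort, and*

$$R_0(\bar Q)\le P_{\mathcal P}(b)+8\alpha,\qquad R_i(\bar Q)\le b_i+10\alpha\quad(1\le i\le m), \tag{5}$$

$$\ell_j(f,z)\le b_j+\tau/2\quad\text{for every atom }f\text{ of }\bar Q,\text{ every }j>m,\text{ and every }z\in S_j. \tag{6}$$

*Proof.* Fix $f^\circ\in\mathcal P$ that is feasible at level $b$ and has $R_0(f^\circ)\le P_{\mathcal P}(b)+\alpha$. Feasibility implies that $b\ge0$ and that $\Pi(f^\circ)=0$ almost surely. All probability bounds below are unconditional. The deterministic deductions take place on the event of Lemma 1.

**Near-optimality.** Each oracle answer in step 2(a) satisfies

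$$\hat L(f_s,u^s)+\Pi(f_s)\le\hat L(f^\circ,u^s)+\alpha. \tag{7}$$

The two Lagrangian values differ by at most 1. Thus $\Pi(f_s)\le2$, which proves (6).

The maps $u\mapsto\hat L(f_s,u)$ are linear and 2-Lipschitz in the $\ell_1$ norm. The regularizer $-(8/\alpha)\mathrm{Ent}$ is $(8/\alpha)$-strongly convex in that norm and has range at most $(8/\alpha)\log\bar m$. By (F2), the regret is at most $(8/\alpha)\log\bar m+\alpha K/2\le\alpha K$. Together with (7) and $\Pi\ge0$, this gives

$$\max_{u\in U(w)}\hat L(Q,u)\le\frac1K\sum_s\hat L(f^\circ,u^s)+2\alpha.$$

If $b_0\ge R_0(f^\circ)$, Lemma 1 bounds each $\hat L(f^\circ,u^s)$ by $2\alpha$, so step 2(b) accepts. Hence $b_0\le R_0(f^\circ)+\alpha<2$ throughout.

Let $w^t$ be the caps used to compute $Q_t$. Acceptance and Lemma 1 give

$$\sum_{i=0}^mu_i\big(R_i(Q_t)-b_i\big)\le6\alpha\quad\text{for all }u\in U(w^t), \tag{8}$$

where $b_0$ has its value at acceptance. In particular, $R_i(Q_t)\le b_i+6\alpha$ whenever $w_i^t=1$. Taking $i=0$ gives $R_0(Q_t)\le P_{\mathcal P}(b)+8\alpha$.

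**Growth of the caps.** For $i\ge1$, put $e_{i,t}=(R_i(Q_t)-b_i-6\alpha)_+$. Let $u$ equal $w^t$ on $\{i\ge1:e_{i,t}>0\}$ and zero elsewhere. If $\sum_iu_i>1$, then $u/\sum_iu_i$ lies in $U(w^t)$ and violates (8). So $u\in U(w^t)$, and (8) gives

$$\sum_{i\ge1}w_i^t\,e_{i,t}\le6\alpha. \tag{9}$$

This inequality pays for the doublings caused by actual violations. It remains to pay for those caused by noise.

Let $\xi_{i,t}=\tilde R_{i,t}-R_i(Q_t)$ if that batch is drawn, and $\xi_{i,t}=0$ otherwise. Reveal the batches of step 2(c) one at a time. By Hoeffding's lemma,

$$\mathbb E[e^{\theta\xi_{i,t}}\mid\text{past}]\le e^{\theta^2/(8n)}\quad\text{for all }\theta\in\mathbb R. \tag{10}$$

Fix $\theta=8n\alpha$, so that $\mathbb E[e^{\theta(\xi_{i,t}-\alpha)}\mid\text{past}]\le1$. For each $i\ge1$ and each cap value $\omega<1$, let $X_{i,\omega}$ be the running sum of $\xi_{i,t}-\alpha$ over the batches drawn while $w_i=\omega$. Consider

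$$Z=\prod_{i,\omega}\Big(\frac{1+e^{\theta X_{i,\omega}}}2\Big)^\omega.$$

Each batch changes one factor, and the past determines which one. Since $x\mapsto((1+x)/2)^\omega$ is concave and increasing, Jensen's inequality shows that $Z$ is a supermartingale starting at 1. Its final value is thus at most $4/\delta$ with probability at least $1-\delta/4$.

Let $W=\sum_{i\ge1}w_i$ when step 2 ends, whether normally or by aborting. Factors for which no batch was drawn equal 1. The exponents of the remaining factors sum to at most $2W$. Taking logarithms in $Z\le4/\delta$ therefore gives

$$\theta\sum_{i,\omega}\omega\,(X_{i,\omega})_+\le\log(4/\delta)+2W. \tag{11}$$

Doubling $w_i$ from $\omega$ increases the total cap by $\omega$, and it occurs only if

$$1\le A_i\le\sum_{t:\,w_i^t=\omega}e_{i,t}+X_{i,\omega}.$$

Multiply by $\omega$ and sum over all doublings. The initial total is at most 1, so (9) and (11) give

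$$W\le1+6\alpha T+\frac{\log(4/\delta)+2W}\theta\le1+6.3\Lambda+\frac\Lambda8+\frac W4.$$

The last step uses $\alpha T\le1.05\Lambda$ and $\theta\ge8(1+\log(4/\delta)/\Lambda)$. Hence $W<10\Lambda$, and the algorithm does not abort.

**Feasibility.** By (10), $\Pr[\sum_t\xi_{i,t}<-\alpha T]\le e^{-2nT\alpha^2}\le\delta/(4\bar m)$ for each $i$. Exclude these events, at total cost $\delta/4$.

The cap $w_i$ takes at most $\Lambda$ values below 1. While it has any one of them, the increments of $A_i$ sum to less than 2, because each increment is at most 1. Therefore

$$\sum_{t:\,w_i^t<1}\big(R_i(Q_t)-b_i-7\alpha\big)\le2\Lambda+\alpha T\le3\alpha T.$$

For rounds with $w_i^t=1$, the corresponding terms are negative by (8). Adding them and dividing by $T$ proves (5). The three excluded events have total probability at most $3\delta/4$. ∎

### B.2 The approximation gap

**Proposition 3.** *Let Assumptions 1–4 hold with $\rho\le1$. Outside an event of probability $\delta/4$, if step 4 is reached and (6) holds, then for all $0\le i\le m<j$,*

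$$R_i(\hat f)\le R_i(\bar Q)+M\nu+\tau/2+\alpha,\qquad\Pr_{\mathfrak D_j}[\ell_j(\hat f,z)>b_j+M\nu+\tau]\le\alpha.$$

*Proof.* The average $\bar f=\mathbb E_{f\sim\bar Q}f$ lies in $\mathcal H$. Choose $f^\bullet\in\mathcal P$ uniformly within $\nu$ of it. By Assumption 1, for all $i$ and $z$,

$$\ell_i(f^\bullet,z)\le\ell_i(\bar f,z)+M\nu\le\ell_i(\bar Q,z)+M\nu.$$

Together with (6), this shows that the objective in step 4 vanishes at $f^\bullet$. Its value at $\hat f$ is then at most 1, so $\ell_i(\hat f,z)\le\beta_i(z)+\tau/2$ for all $z\in S_i$ and all $0\le i\le m+q$.

Each budget function $\beta_i$ is independent of $S_i$. For $i\le m$ the sample is fresh, and for $i>m$ the budget is a fixed constant. Given $\beta_i$, the sets

$$\{z:\ell_i(f,z)>\beta_i(z)+\tau/2\},\qquad f\in\mathcal P,$$

have VC dimension at most $d$, by the definition of pseudo-dimension. Apply (F3) with $\delta'=\delta/(4(m+q+1))$. The set belonging to $\hat f$ misses $S_i$, so it has measure at most $\alpha$. This is the pointwise claim. The claim about risks follows because losses are at most 1 and budgets are nonnegative. ∎

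### B.3 The PACC solution

Propositions 2 and 3 give (3), since $11\alpha+\tau/2\le\epsilon$.

The abort rule makes the resource bounds deterministic. Step 2(a) runs at most $T+2/\alpha+1$ times, with $K$ calls each. The training streams supply at most $(1+10\Lambda)N$ samples. Step 2(c) draws at most $nT=O(\alpha^{-2}\log(\bar m/\delta))$ samples per average constraint. The sets $S_i$ contain $(m+q+1)N'$ samples. Since $\Lambda\le\bar m$, these counts sum to (4). Finally, no distribution is sampled more than $\bar N+nT+N'$ times. ∎

## C Proofs of the Corollaries and Remark 1

**Corollary 1.** Part (a) follows from (2) and (3). The feasibility claim in (b) follows from (3). For the objective, evaluate the Lagrangian at level $c-\kappa$ on predictors that are feasible at level $c$. This gives

$$P_{\mathcal H}(c-\kappa)\le P^\star+\kappa(\|\mu\|_1+\|\lambda\|_{L_1}). \tag{12}$$

By (2), $P_{\mathcal P}(b)\le P_{\mathcal H}(c-\kappa)+M\nu$. Substituting in (3) and using $2M\nu\le\kappa$ proves (b).

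For (c), Carathéodory's theorem gives a mixture of at most $m+2$ atoms of $\bar Q$ with the same *empirical* risks on any fixed dataset. To choose the weights from data, draw $O(\alpha^{-2}\log(\bar mTK/\delta))$ fresh samples from each of $\mathfrak D_0,\dots,\mathfrak D_m$. This is the only additional sampling in (c). By Hoeffding's inequality, with probability at least $1-\delta/8$ these samples estimate all risks of the at most $TK$ atoms to within $\alpha$. The reduced mixture $Q'$ then satisfies $R_i(Q')\le R_i(\bar Q)+2\alpha$.

Return $\bar f=\mathbb E_{f\sim Q'}f\in\mathcal H$. By convexity and (5), $R_i(\bar f)\le c_i+12\alpha$ for $1\le i\le m$, and $R_0(\bar f)\le P_{\mathcal P}(c-\tau)+10\alpha$. Now apply (2) and (12). By (6) and (F3), with probability at least $1-\delta/8$, each atom violates each level $c_j$ on a set of measure at most $\alpha/\bar m$. By convexity, $\bar f$ violates that level only where one of its at most $\bar m$ atoms does. ∎

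**Remark 1.** Inequality (2) still holds under approximation in mean. In step 4, minimize instead the empirical mean of

$$\chi(f,z)=\max_{0\le i\le m}\big(\ell_i(f,z)-\ell_i(\bar Q,z)\big)_+$$

on a fresh sample. A mean approximant $f^\bullet$ of $\mathbb E_{f\sim\bar Q}f$ has $\mathbb E\chi(f^\bullet,z)\le M\nu$. On $l\ge d$ points, the functions $\chi(f,\cdot)$ produce at most $(el(m+1)/d)^d$ threshold patterns, so their pseudo-dimension is $O(d\log\bar m)$. Thus $O(\alpha^{-2}(d\log\bar m+\log(1/\delta)))$ samples give uniform accuracy $\alpha$ with probability at least $1-\delta/4$. Then $\mathbb E\chi(\hat f,z)\le M\nu+3\alpha$, so $R_i(\hat f)\le R_i(\bar Q)+M\nu+3\alpha$ for all $i$. This replaces Proposition 3. ∎

**Corollary 2.** Take $m=k-1$ and $q=0$. The zero-one loss class has pseudo-dimension $d$. Run steps 1–3 with one common level $b_0=\dots=b_m$, which starts at zero and increases by $\alpha$ at every rejection in step 2(b).

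In the proof of Proposition 2, choose $f^\circ$ with $\max_iR_i(f^\circ)\le\mathrm{OPT}+\alpha$, where $\mathrm{OPT}=\inf_f\max_iR_i(f)$. Rejections cease once the level reaches $\max_iR_i(f^\circ)$, so the level never exceeds $\mathrm{OPT}+2\alpha$. From (8) onward, the proof applies unchanged, with $b_i$ denoting the level at which $Q_t$ was accepted. It gives $\max_iR_i(\bar Q)\le\mathrm{OPT}+12\alpha$. No set $S_i$ is drawn, so only the first term of (4) remains. ∎

## D Proof of Theorem 2

Notation in this appendix is local. The classes $\mathcal P_r$ will share a subclass $\mathcal P_\circ$ that contains no good model. We show that each ERM query is minimized in $\mathcal P_\circ$ for all but a few values of $r$.

### D.1 The construction

On $\mathbb R^p$, use the normalized inner product $\langle g,g'\rangle=\frac1p\sum_xg(x)g'(x)$ and the normalized $\ell_1$ and $\ell_2$ norms. Put $\gamma=\eta^2/64$ and $a=(1-\eta)\nu$.

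There are mean-zero vectors $s_1,\dots,s_\Gamma\in\{\pm1\}^p$ with $|\langle s_r,s_{r'}\rangle|\le\gamma$ for $r\ne r'$. To see this, form each vector by concatenating a random sign vector of length $p/2$ with its negative. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-p\gamma^2/4}$, and $\Gamma(\Gamma-1)e^{-p\gamma^2/4}<1$. Define

$$G=\{g:\langle g,\mathbf 1\rangle=0,\ \|g\|_\infty\le2,\ \langle g,s_r\rangle\ge-2\gamma\text{ for all }r\},\qquad G_r=(1-\eta)G+\eta s_r.$$

The set $G$ is convex and contains $0$ and every $2s_r$. Consequently,

$$G_r\subseteq(1-\eta/2)G\subseteq G,\qquad\langle g,s_r\rangle\ge\eta-2\gamma\quad\text{for }g\in G_r. \tag{13}$$

The input space is $\{\pm1\}\times\{1,\dots,p\}$, and there is a single label. Let $\mathfrak D_0$ and $\mathfrak D_1$ be uniform on the positive and negative halves, respectively. On $\mathcal V=[-4,4]$, both losses equal $\ell(o)=(o+4)/8$. Thus $M=1/8$, and Assumption 3 holds with $d=2p$. For mean-zero $g$ and scalars $h,v$, let

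$$\phi_{g,h,v}(\sigma,x)=v+\sigma(g(x)+h).$$

This function determines $(g,h,v)$. Its risks are $R_0=\frac12+M(v+h)$ and $R_1=\frac12+M(v-h)$. Set

$$
\begin{aligned}
\mathcal H_r&=\{\phi_{g,h,-t\nu}:0\le t\le1,\ g\in(1-t)G+ts_r,\ |h|\le1\},\\
\mathcal P_\circ&=\{\phi_{g,h,0}:g\in G,\ a\le|h|\le1\},\\
\mathcal P_r&=\mathcal P_\circ\cup\{\phi_{g,h,0}:g\in G_r,\ |h|\le a\}.
\end{aligned}
$$

The class $\mathcal H_r$ is convex, and $\mathcal P_r$ is a compact subset of it. To verify Assumption 2, take $\phi_{g,h,-t\nu}\in\mathcal H_r$.

- If $t\ge\eta$, then $g\in G_r$, since $s_r\in G$. So $\phi_{g,h,0}$ lies in $\mathcal P_r$, at distance $t\nu\le\nu$.
- If $t<\eta$, set the last parameter to zero and move $h$ by at most $a$ to reach $\mathcal P_\circ$. The distance is at most $\eta\nu+a=\nu$.

At level $c_1=\frac12+M\zeta$ with $|\zeta|\le\frac12$, the optimum has $v=-\nu$ and $h=-\nu-\zeta$. Hence $P^\star=\frac12-M(2\nu+\zeta)$, and the multiplier is 1.

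For (a), choose $\zeta=-\nu$. Every model in $\mathcal P_\circ$ has

$$\max\{R_0-P^\star,R_1-c_1\}=M(|h|+\nu)\ge(2-\eta)M\nu.$$

For (b), choose $\zeta=(1-2\eta)\nu$. A model in $\mathcal P_\circ$ with $R_1<c_1+\eta M\nu$ has $h>-a$, and hence $h\ge a$. Therefore $R_0-P^\star\ge(4-3\eta)M\nu$. In both cases, success requires an output in $\mathcal P_r\setminus\mathcal P_\circ$.

### D.2 The query bound

Let $F=\lceil1/\gamma\rceil$.

**Lemma 2.** *Given $F$ distinct indices $r$ and vectors $g_r\in G_r$, two of these vectors are at $\ell_1$ distance greater than $\eta/2$.*

*Proof.* Suppose not, and let $g$ be one of them. By (13), $\langle g,s_r\rangle\ge\eta/2-2\gamma>0.49\eta$ for all $F$ indices. On the other hand, Cauchy–Schwarz gives

$$\Big\langle g,\frac1F\sum_rs_r\Big\rangle\le2\sqrt{1/F+\gamma}\le2\sqrt{2\gamma}<0.36\eta,$$

a contradiction. ∎

**Lemma 3.** *For any query $\Psi$, fewer than $F$ indices $r$ satisfy $\min_{\mathcal P_r}\Psi<\min_{\mathcal P_\circ}\Psi$.*

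*Proof.* Suppose not. By Lemma 2, there are two models $\phi_{g,h,0}$ and $\phi_{g',h',0}$, each strictly better than all of $\mathcal P_\circ$, such that

$$g,g'\in(1-\eta/2)G,\qquad|h|,|h'|<a,\qquad\|g-g'\|_1>\eta/2.$$

Put $\varphi=g+h\mathbf 1$ and $\varphi'=g'+h'\mathbf 1$. Since $g'-g$ has mean zero, $\|(\varphi'-\varphi)_+\|_1>\eta/4-2a\ge2a$. Each coordinate contributes at most $5/p\le a$ to this norm. We can therefore choose a set $E$ of coordinates such that $\Delta=(\varphi'-\varphi)\mathbf 1_E$ is nonnegative and has mean in $[2a,3a]$.

Exchanging the entries of $\varphi$ and $\varphi'$ on $E$ produces $\varphi+\Delta$ and $\varphi'-\Delta$. Their means lie in $(a,4a)$ and $(-4a,-a)$, respectively. After centering, each has sup norm at most $2-\eta+5a\le2$. Its inner product with every $s_r$ is at least $-2\gamma+\eta\gamma-3a\ge-2\gamma$, because $3a\le\eta^3/64$. Both exchanged vectors thus define models in $\mathcal P_\circ$.

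Since $\Psi$ is a sum over inputs, the exchange preserves the sum of the two values of $\Psi$. This sum was less than $2\min_{\mathcal P_\circ}\Psi$, a contradiction. ∎

For each query, fix a minimizer over $\mathcal P_\circ$. Let the oracle for $\mathcal P_r$ return it whenever it also minimizes over $\mathcal P_r$, and return any exact minimizer otherwise.

Condition on the learner's random choices and data, which are independent of $r$. Run the learner with the fixed answers from $\mathcal P_\circ$. By Lemma 3, this run coincides with the true run for all but at most $VF$ indices. By Lemma 2, its output belongs to $\mathcal P_r\setminus\mathcal P_\circ$ for fewer than $F$ indices. The success probability is therefore at most $(V+1)F/\Gamma$. ∎

**The assumptions of [1].** The model $\phi_{0,1,0}\in\mathcal P_\circ$ has constraint loss $3/8$ on every sample from $\mathfrak D_1$, so strict feasibility holds both statistically and empirically. For strong convexity, replace $\ell_0$ by $(1-2\vartheta)\ell+\vartheta\ell^2$ with a small $\vartheta>0$. This loss is $[0,1]$-valued and $M$-Lipschitz, and it changes $R_0$ and the optimal value at every level by at most $2\vartheta$. The multipliers are negative subgradients of the convex value function, so they tend to 1 as $\vartheta\to0$. Lemmas 2 and 3 do not involve the losses. The same query bound therefore holds, with constants arbitrarily close to those in Theorem 2.
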